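\documentclass[11pt,authoryear]{elsarticle}

\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\operatorname{En}}
\newcommand{\Lnet}{L^{\mathrm{net}}}
\newcommand{\Ltree}{L^{\mathrm{tree}}}
\newcommand{\Lcl}{L^{\mathrm{cl}}}

\begin{document}

\begin{frontmatter}

\title{Core-stable route auctions with optimal incentive guarantees under netting and on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cs\'aji and Csercsik proved that nodal prices are core-stable in
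origin--destination auctions of network capacity. Under these prices, however,
a bidder may gain an unbounded factor by misreporting. We give a closed-form,
polynomial-time payment rule that is core-stable and guarantees each truthful
bidder $i$ a share $\theta_i$ of the payoff of any misreport, for every vector
$\theta$ in a polytope determined by the network. The case $\theta=0$ is nodal
pricing. When counter-directed flows are netted, the rule is optimal on
\emph{every} network: some core-stable rule attains $\theta$ if and only if the
shares of the bidders entering each cycle of an auxiliary graph sum to at most
one. In particular, under netting the share $1/k$ is attainable with $k$ inlets,
and the networks on which the Vickrey--Clarke--Groves (VCG) outcome is always in
the core can be recognised in polynomial time. Without netting the rule is
optimal on trees, while on other networks we prove only a sufficient condition.
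Finally, with or without netting, finding a bidder-optimal core point is
NP-hard. Unless $\mathrm P=\mathrm{NP}$, no efficient formula therefore
recovers such a point from the duals, which answers a question of Cs\'aji and
Csercsik.
\end{abstract}

\begin{keyword}
Auctions/bidding \sep Networks \sep Mechanism design \sep Core stability \sep Incentive ratio
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

\subsection{Motivation and background}

An auction of pipeline capacity should be stable, so that the auctioneer has no
better deal to offer to any group of shippers. It should also give shippers
little reason to misstate their demand. The two aims conflict because the pipes
along a route are complements.

\citet{CC2026} study this conflict in an \emph{origin--destination} (OD)
auction, developed from the convex combinatorial auction of
\citet{Csercsik2022}. Bidders name inlets, quantities and values, and a linear
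program routes the gas. Their main theorem (Theorem~23) states that nodal
prices, taken from any optimal dual of this program, yield a core outcome. They
also show that the Vickrey--Clarke--Groves (VCG) outcome is in the core when
sources are open and bidders are indifferent between them (Proposition~16).

Outside this restricted model, their results give no bound on the gain from
misreporting. For nodal prices no multiplicative bound exists, even with one
pipe and one bidder (Example~\ref{ex:nodal}). We ask how much truthfulness can
be added to the core guarantee, and how the answer depends on the network.

\subsection{Contributions}

Call a rule \emph{$\theta$-truthful} if each bidder $i$ earns by truthful bidding
at least $\theta_i$ times what it could earn by any misreport. A network
specifies the pipes, and the sink and possible inlets of each bidder. Guarantees
must hold for all capacities, costs and bids on that network.

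\begin{enumerate}[leftmargin=1.6em]
\item \textbf{An optimal core-stable rule (Section~\ref{sec:rule}).}
We associate with a network a family of \emph{entering sets} of bidders. If
$\theta$ sums to at most one on each of them, then nodal pricing with a
\emph{Vickrey floor} is core-stable and $\theta$-truthful. Under netting on any
network, and without netting on any tree, no core-stable rule attains any other
$\theta$ (Theorem~\ref{thm:main}). Theorem~23 of \citet{CC2026} is the case
$\theta=0$, and their Proposition~16 is the case $\theta=\mathbf 1$ with a single
inlet.

\item \textbf{Explicit guarantees (Section~\ref{sec:consequences}).}
Under netting, the best common share is exactly $1/\kappa$, where $\kappa$ is
the largest number of bidders entering one cycle of an auxiliary graph. This
number is at most the number of inlets, however many bidders and pipes there
are. VCG is core-stable on all instances exactly when $\kappa=1$
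(Corollary~\ref{cor:netting}). Without netting, the share $1/(r+1)$ is
attainable when $r$ arcs are shared between different classes of bidders. For
every odd $r$ this is optimal on a tree with only two inlets
(Corollary~\ref{cor:directed}, Example~\ref{ex:trunk}).

\item \textbf{Hardness of bidder-optimal selection (Section~\ref{sec:hard}).}
\citet[Section~7]{CC2026} ask whether a bidder-optimal core point has a closed
form in terms of the duals. We show that finding such a point is NP-hard, with
or without netting. With $n$ bidders and any fixed $\varepsilon\in(0,1)$, it is even
NP-hard to find a core outcome that gives each bidder an $n^{\varepsilon-1}$
share of its VCG payoff, on instances where VCG itself is in the core
(Theorem~\ref{thm:hard}). The share $1/n$ is always easy to provide.
\end{enumerate}

Sections~\ref{sec:model} and~\ref{sec:prelim} fix the model and the solution
concepts. Section~\ref{sec:exchanges} proves the two lemmas behind the main
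theorem. Sections~\ref{sec:rule}--\ref{sec:hard} contain the results listed
above, and Sections~\ref{sec:discussion} and~\ref{sec:conclusion} describe their
limits and some open problems.

\subsection{Related work}\label{sec:related}

Core-selecting auctions are usually designed to minimise additive incentives to
deviate \citep{DayRaghavan2007,DayMilgrom2008,DayCramton2012}. For electricity
markets, \citet{KK2020} show that nodal pricing is core-selecting and study a
rule of this kind. Approximately bidder-optimal core points can be computed with
an oracle for winner determination with truncated bids \citep{Hartline2016}.
Truncation destroys concavity, so that oracle is not the linear program of the
OD auction. Testing core membership is known to be hard in flow games and linear
production games \citep{Fang2002}. Our hardness result concerns the auction
game, whose core is nonempty and has easily computed points.

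Our multiplicative measure is a bidder-by-bidder version of the incentive ratio
of \citet{Chen2011}. The closest quantitative result is due to \citet{KK2018},
who bound the supermodularity ratio of a general market by the reciprocal of the
number of removable bidders. In the present model, their bound says that VCG
payoffs divided by the number of bidders lie in the core. Under netting and on
trees we replace this factor by the exact one for the given network, and prove a
matching bound on the incentives of all core-selecting rules. Scaling VCG
payoffs, and lowering payoffs by a common amount, both appear in the
budget-balanced exchange rules of \citet{Parkes2001}. Our formula uses both
devices.

Conditions for VCG to be in the core include bidder submodularity
\citep{AusubelMilgrom2002} and polymatroid constraints with convex bids
\citep{Karaca2019}. \citet{RostekYoder2025} study core selection when bidders
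can both buy and sell, as netting effectively allows them to do. Our main tool
is the conformal decomposition of \citet{Rockafellar1969}. Its use for
substitutes and complements in network flows goes back to
\citet{GalePolitof1981} and \citet{GranotVeinott1985}. In particular, the
sufficiency of $\kappa=1$ for submodularity is essentially their cycle criterion
for substitute arcs, applied to our auxiliary graph.

\section{Network model}\label{sec:model}

We use the general model of \citet{CC2026}, separating its topology from its
numerical data.

\begin{definition}[Network and instance]
A \emph{network} consists of a connected undirected graph $(N,\mathcal P)$ of
pipes and a finite nonempty set $I$ of bidders. Bidder $i$ has a sink $n_i\in N$
and a nonempty set $O_i\subseteq N$ of inlets. Parallel pipes and shared sinks
are allowed. Each pipe $a$ has two opposite arcs, $a^+$ and $a^-$.

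An \emph{instance} on the network gives each arc $e$ a capacity
$\bar q_e\in[0,\infty]$ and a unit cost $c_e\ge0$, and each pair $(i,o)$ with
$o\in O_i$ a source price $c_{i,o}\ge0$. It also gives each bidder a \emph{bid}:
a total cap $Q_i\ge0$ and a finite set $\mathcal B_i$ of licences
$b=(o_b,q_b,v_b)$, with inlet $o_b\in O_i$, quantity $q_b\ge0$ and unit value
$v_b\ge0$.
\end{definition}

Bidder $i$ can be assigned any acceptance vector in
\[
P_i=\Bigl\{d_i:\ 0\le d_b\le q_b\ \ (b\in\mathcal B_i),\quad
\sum_{b\in\mathcal B_i}d_b\le Q_i\Bigr\}.
\]
Let $z_{i,o}$ be the total it draws from inlet $o$, and let
$D_i=\sum_o z_{i,o}$. Its valuation $V_i(z_i)$ is the largest value of
$\sum_b v_bd_b$ over the vectors $d_i\in P_i$ that produce $z_i$, and is
$-\infty$ if there is none. True valuations are also of this form. Gas that a
bidder can take but does not value is described by licences of value zero. Only
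the bids are private information.

An \emph{allocation} consists of acceptance vectors and nonnegative arc flows
$f_i$, where $f_i$ carries $z_{i,o}$ from each $o\in O_i$ to $n_i$. The load
$\ell_e$ of an arc $e$ with opposite arc $\bar e$ depends on the convention:
\begin{description}[leftmargin=1.4em]
\item[Directed arcs.] $\ell_e=\sum_i f_{i,e}$.
\item[Netting.] $\ell_e=\bigl[\sum_i(f_{i,e}-f_{i,\bar e})\bigr]_+$, where
$[t]_+=\max\{t,0\}$.
\end{description}
For $S\subseteq I$, the winner-determination problem (WDP) maximises welfare
over the allocations that serve only $S$:
\begin{equation}\label{eq:wdp}
w(S)=\max\Bigl\{\sum_{i\in S}\Bigl(V_i(z_i)-\sum_{o\in O_i}c_{i,o}z_{i,o}\Bigr)
-\sum_e c_e\ell_e\ :\ \ell_e\le\bar q_e\ \ \forall e\Bigr\}.
\end{equation}
Under either convention this can be written as a linear program of polynomial
size.

The restricted model of \citet{CC2026} is a case with one inlet. Add a node
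$Z^\ast$ and join it by a pipe to each open source. Give this pipe infinite
capacity and the source's price as its cost in the outward direction, and zero
capacity in the other. A source-indifferent bidder has $O_i=\{Z^\ast\}$ and
source price zero.

\section{Preliminaries: core, VCG and approximate truthfulness}\label{sec:prelim}

An \emph{outcome} is an allocation together with payments $p_i$. Bidder $i$ has
payoff $u_i=V_i(z_i)-p_i$. The auctioneer keeps the payments less the source and
transfer costs. For a vector $u$ write $u(T)=\sum_{i\in T}u_i$, and put
\[
\Delta(T)=w(I)-w(I\setminus T),\qquad m_i=\Delta(\{i\}).
\]
The number $m_i\ge0$ is bidder $i$'s VCG payoff. Eliminating the auctioneer's
payoff from the usual definition of the core gives the following form.

\begin{definition}[Core]
An outcome is in the \emph{core} if its allocation is optimal and
\begin{equation}\label{eq:core}
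u\ge0,\qquad u(T)\le\Delta(T)\quad\text{for all }T\subseteq I.
\end{equation}
A \emph{rule} on a network assigns an outcome to each instance. It is
\emph{core-selecting}, or \emph{core-stable}, if this outcome is always in the
core for the submitted bids.
\end{definition}

\begin{definition}[Approximate truthfulness]
Let $\theta\in[0,1]^I$. A rule is \emph{$\theta$-truthful} if, on every instance,
whenever bidder $i$ can obtain a true payoff $y\ge0$ by changing its bid, its
truthful payoff is at least $\theta_i y$. The vector $\theta$ is
\emph{attainable} if some core-selecting rule is $\theta$-truthful. For
randomised rules we use expected payoffs and require every realised outcome to
be in the core.
\end{definition}

Thus $\theta_i=1$ makes truthful bidding a dominant strategy for $i$. The next
lemma restates the familiar fact that no deviation in a core-selecting auction
earns more than the VCG payoff \citep{DayMilgrom2008}.

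\begin{lemma}[A floor limits manipulation]\label{lem:floor}
A core-selecting rule with $u_i\ge\theta_im_i$ for all bidders on all instances
is $\theta$-truthful.
\end{lemma}

\begin{proof}
Suppose $i$ reports $\widehat V_i$, receives $\hat z_i$ and pays $\hat p_i$. Let
$\widehat w(I)$ be the reported optimum. By \eqref{eq:core},
$\widehat V_i(\hat z_i)-\hat p_i\le\widehat w(I)-w(I\setminus\{i\})$. Hence
\[
V_i(\hat z_i)-\hat p_i\le
\bigl[\widehat w(I)-\widehat V_i(\hat z_i)+V_i(\hat z_i)\bigr]-w(I\setminus\{i\})
\le m_i,
\]
because the bracket is $-\infty$ or the true welfare of a feasible allocation.
\end{proof}

Let $\pi$ be the multipliers of the flow-conservation constraints in an optimal
dual of the WDP for $I$. \emph{Nodal pricing} charges
$\mu_b=c_{i,o_b}+\pi_{i,n_i}-\pi_{i,o_b}$ per unit accepted on licence $b$. By
complementary slackness, it gives bidder $i$ the payoff
$u_i^\pi=\max_{d_i\in P_i}\sum_b(v_b-\mu_b)d_b$.

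\begin{proposition}[{\citealp[Theorem~23]{CC2026}}]\label{prop:nodal}
Under either convention and for every optimal dual, $u^\pi$ satisfies
\eqref{eq:core}.
\end{proposition}

Indeed, dualising the conservation constraints gives $w(S)\le R+u^\pi(S)$ for
all $S$, with a constant $R$ and with equality for $S=I$.

\begin{example}[Nodal pricing guarantees no positive share]\label{ex:nodal}
One bidder wants two units, worth $1$ each, across a pipe of capacity $1$. All
costs are zero. Its licence is partly accepted, so the nodal price is $1$ and its
payoff is $0$. If it reports the unit value $\varepsilon\in(0,1)$, it receives the same
unit and earns $1-\varepsilon$.
\end{example}

\section{Exchanges and entering sets}\label{sec:exchanges}

\subsection{Three formulations of the WDP}

A \emph{formulation} is a linear subspace $L\subseteq\R^J$ that depends only on
the network and the convention. Its coordinates include all $z_{i,o}$ and $D_i$.
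An instance supplies closed intervals $\Omega_j$ and concave functions $F_j$ such
that
\begin{equation}\label{eq:form}
w(S)=\max\Bigl\{F(x)=\sum_{j\in J}F_j(x_j)\ :\ x\in L,\ x_j\in\Omega_j\ \forall j,\
z_i(x)=0\ \forall i\notin S\Bigr\}.
\end{equation}
The coordinate $z_{i,o}$ ranges from $0$ to the total quantity of $i$'s licences
at $o$. Its function is the value of filling these licences in decreasing order
of unit value, less $c_{i,o}z_{i,o}$. The coordinate $D_i$ ranges over $[0,Q_i]$
and its function is zero. In each of the three formulations below, allocations
and feasible vectors can be converted into each other without changing $z$ or
losing welfare.

\paragraph{Netting}
Define the \emph{auxiliary graph} $H$ as follows. Orient each pipe $a$ as $a^+$.
For each bidder add a node $h_i$, an arc $(n_i,h_i)$ carrying $D_i$, and an arc
$(h_i,o)$ carrying $z_{i,o}$ for each $o\in O_i$. Let $\Lnet$ be the space of
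real-valued circulations on $H$. The net flow $x_a$ on a pipe has
\[
\Omega_a=[-\bar q_{a^-},\bar q_{a^+}],\qquad
F_a(x_a)=-c_{a^+}[x_a]_+-c_{a^-}[-x_a]_+ .
\]
Every allocation gives such a circulation. Conversely, given a feasible
circulation, route each $z_{i,o}$ along an arbitrary path from $o$ to $n_i$. The
resulting net pipe flow differs from $(x_a)$ by a circulation on the pipes, which
can be added to the flow of any bidder in $S$.

\paragraph{Directed arcs on a tree}
Let $\Ltree$ consist of the vectors $(z,D,\ell)$ in which $D_i=\sum_oz_{i,o}$
and $\ell_e$ is the sum of the $z_{i,o}$ whose path from $o$ to $n_i$ uses arc
$e$. Here $\Omega_e=[0,\bar q_e]$ and $F_e(\ell_e)=-c_e\ell_e$. Since costs are
nonnegative, nothing is lost by using only these paths.

\paragraph{Directed arcs on any network}
Partition the bidders into \emph{classes}. The members of a class must either
have the same sink, or all have the same single inlet. Singletons are thus
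allowed. For a class $C$, let $E_C$ be the set of arcs lying on a simple path from
an inlet of a member to that member's sink. An arc is \emph{shared} if it lies in
at least two of these sets. Let $r$ be the number of shared arcs.

Let $H_C$ consist of $E_C$ and the arcs $(n_i,h_i)$ and $(h_i,o)$ for $i\in C$.
A vector of $\Lcl$ consists of a circulation $x^C$ on each $H_C$, together with
coordinates
\begin{equation}\label{eq:coupling}
\ell_e=\sum_{C:\,e\in E_C}x^C_e\qquad\text{for each shared arc }e.
\end{equation}
Each $x^C_e$ is required to be nonnegative and bears the unit cost $c_e$. The
capacity $\bar q_e$ bounds $\ell_e$ if $e$ is shared, and bounds $x^C_e$
otherwise. Removing flow cycles from an allocation and summing over each class
gives a feasible vector. Conversely, the flow of a class has a single origin or a
single destination, so path decomposition splits it among the members.

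\subsection{Entering sets}

\begin{definition}[Exchange]
An \emph{exchange} of $L$ is a nonzero $\chi\in L$ whose support is minimal under
inclusion. Bidder $i$ \emph{enters} $\chi$ if $z_i(\chi)\ge0$ and
$z_i(\chi)\ne0$. The set of these bidders is the \emph{entering set}
$\En(\chi)$. A vector $\theta\in[0,1]^I$ is \emph{admissible} for $L$ if
\begin{equation}\label{eq:admissible}
\theta(\En(\chi))\le1\qquad\text{for every exchange $\chi$ of $L$.}
\end{equation}
\end{definition}

The exchanges of $\Lnet$ are the positive multiples of the signed incidence
vectors of simple cycles of $H$. A cycle has a direction of traversal and may use
arcs forwards or backwards. Bidder $i$ enters a cycle exactly when the cycle
passes $n_i\to h_i\to o$ for some $o\in O_i$.

Say that $\chi$ \emph{conforms} to $y$ if $\chi_jy_j>0$ whenever $\chi_j\neq0$.
We use two standard facts about a linear subspace $L$
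\citep{Rockafellar1969}. Every $y\in L$ is a sum of exchanges that conform to
$y$. Every vector of $L$ whose support lies in the support of an exchange is a
multiple of that exchange.

\begin{lemma}[Exchange inequality]\label{lem:exchange}
If $\theta$ is admissible for a formulation, then on every instance
\[
\sum_{i\in T}\theta_im_i\le\Delta(T)\qquad\text{for all }T\subseteq I.
\]
\end{lemma}

\begin{proof}
Let $x$ and $x'$ be optimal in \eqref{eq:form} for $I$ and $I\setminus T$. Write
$x-x'=\sum_k\chi^k$, with exchanges conforming to $x-x'$. Define
\[
\sigma_j=\frac{F_j(x_j)-F_j(x'_j)}{x_j-x'_j}\quad(\sigma_j=0\text{ if }x_j=x'_j),
\qquad g_k=\sigma\cdot\chi^k .
\]
Then $\sum_kg_k=F(x)-F(x')=\Delta(T)$.

For a set $K$ of indices put $x^K=x-\sum_{k\in K}\chi^k$. This vector is in $L$,
and its $j$th coordinate lies between $x'_j$ and $x_j$. It is therefore feasible
for $I$. Each concave function $F_j$ lies above its secant on this interval, so
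\begin{equation}\label{eq:secant}
F(x^K)\ge w(I)-\sum_{k\in K}g_k .
\end{equation}
Taking $K=\{k\}$ and using the optimality of $x$ shows that $g_k\ge0$.

Let $i\in T$. Since $z_i(x')=0$, conformity gives $z_i(\chi^k)\ge0$ for all $k$.
With $K_i=\{k:i\in\En(\chi^k)\}$ we thus have $z_i(x^{K_i})=0$. Hence $x^{K_i}$
is feasible for $I\setminus\{i\}$, and \eqref{eq:secant} yields
$m_i\le\sum_{k\in K_i}g_k$. Summing,
\[
\sum_{i\in T}\theta_im_i\le\sum_kg_k\,\theta\bigl(T\cap\En(\chi^k)\bigr)
\le\sum_kg_k=\Delta(T).\qedhere
\]
\end{proof}

\subsection{Every exchange is an obstruction}

For the converse we build an instance in which a given exchange is the only
decision at stake. Its entering bidders then share one unit of surplus, and each
of them can claim almost all of it by lowering its bid.

\begin{lemma}[Realising an exchange]\label{lem:realise}
Let $L=\Lnet$ under netting, or $L=\Ltree$ under directed arcs on a tree. Every
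attainable $\theta$ is admissible for $L$.
\end{lemma}

\begin{proof}
Fix a core-selecting $\theta$-truthful rule and an exchange $\chi$ with
$T=\En(\chi)\ne\emptyset$. Put $\zeta=z(\chi)$.

\paragraph{Quantities and capacities}
Under netting, the cycle of $\chi$ passes through some $h_i$, so its pipes form a
forest. Extend this forest to a spanning tree. In the other case the network is
already a tree. In both cases, each vector $z$ extends to a unique vector
$x(z)\in L$ that vanishes on the pipes outside the tree. The map $z\mapsto x(z)$
is linear, and $x(\zeta)=\chi$. Taking positive parts coordinatewise, set
\[
x^0=x([-\zeta]_+),\qquad x^1=x([\zeta]_+),\qquad
\Omega_j=\operatorname{conv}\{0,x^0_j,x^1_j\}\quad(j\in J).
\]
Then $x^1-x^0=\chi$. These intervals are realised by one licence of quantity
$|\zeta_{i,o}|$ for each pair $(i,o)$, together with suitable total caps and
capacities. Pipes outside the tree have capacity zero. Set all transfer costs to
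zero.

Let $\Pi$ be the polytope of feasible vectors. Each $x\in\Pi$ equals $x(z(x))$.
For $i\in T$ we have $z_i(x^0)=0$ and $D_i(x^1)=D_i(\chi)>0$. Consequently
$0\le D_i(x)/D_i(\chi)\le1$ on $\Pi$.

\paragraph{Isolating the exchange}
Define
\[
\Phi(x)=\sum_{j:\,\chi_j=0}\operatorname{sgn}(x^0_j)\,x_j .
\]
If $\chi_j=0$, then $\Omega_j$ is the interval between $0$ and $x^0_j$. Hence
$\Phi(x)\le\Phi(x^0)$ on $\Pi$, with equality exactly when $x-x^0$ vanishes
outside the support of $\chi$. In that case $x=x^0+t\chi$ for some $t$, and the
bounds on $D_i$ for $i\in T$ force $t\in[0,1]$. The maximisers of $\Phi$ are thus
the segment $[x^0,x^1]$.

Choose $M>0$ so that $M(\Phi(x^0)-\Phi(x))>|T|$ for every vertex $x$ of $\Pi$
outside this segment. For $\beta\in[-1,1]^T$ let
\[
F_\beta(x)=M\Phi(x)+\sum_{i\in T}\beta_i\frac{D_i(x)}{D_i(\chi)} .
\]
Each vertex outside the segment has a smaller value than $x^0$. So all maximisers
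of $F_\beta$ lie on the segment, where
\begin{equation}\label{eq:segment}
F_\beta(x^0+t\chi)=M\Phi(x^0)+t\,\beta(T).
\end{equation}

\paragraph{Values}
On $\Pi$, the function $F_\beta$ is linear in $z$. Give every source the price
$c$, and give the licence of $(i,o)$ the unit value $c$ plus the coefficient of
$z_{i,o}$ in $F_\beta(x(z))$. For large $c$, these values are nonnegative for all
$\beta\in[-1,1]^T$. Welfare is then $F_\beta$, and changing $\beta_i$ changes
only the bid of $i$.

\paragraph{Deviations}
Let the true values be given by $\beta_i=1/|T|$ for $i\in T$. By
\eqref{eq:segment}, $w(I)=M\Phi(x^0)+1$. Since $x^0$ is feasible for
$I\setminus T$, we get $\Delta(T)\le1$. The truthful payoffs therefore satisfy
$u(T)\le1$.

Now let one bidder $i\in T$ lower $\beta_i$ by $1-\varepsilon$, where
$0<\varepsilon<1$. The reported $\beta(T)$ is $\varepsilon$, so $x^1$ is the
unique optimum. The reported payoff of $i$ is nonnegative by \eqref{eq:core}, and
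its true value at $x^1$ exceeds its reported value by $1-\varepsilon$. The
deviation thus earns at least $1-\varepsilon$, which implies
$u_i\ge\theta_i(1-\varepsilon)$. Summing over $T$ and letting
$\varepsilon\to0$ gives $\theta(T)\le1$. The bounds on $u(T)$ and on the
deviation payoff hold in every realisation, so the argument covers randomised
rules.
\end{proof}

\section{Nodal pricing with a Vickrey floor}\label{sec:rule}

\subsection{The rule}

Fix $\theta\in[0,1]^I$. Choose an optimal allocation and any optimal dual, and
compute $u^\pi$ and $m$. Let
\begin{equation}\label{eq:rule}
s=\sum_{j\in I}\bigl[\theta_jm_j-u_j^\pi\bigr]_+,\qquad
u_i=\max\bigl\{\theta_im_i,\ u_i^\pi-s\bigr\},\qquad
p_i=V_i(z_i)-u_i .
\end{equation}
The number $s$ is the total amount by which the nodal payoffs fall short of the
floors $\theta_im_i$. The rule lowers each nodal payoff by $s$ and then applies
the floor. It needs only the $|I|+1$ linear programs that VCG needs.

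If $s=0$, and in particular if $\theta=0$, the rule is nodal pricing. If
$\theta_i=1$, bidder $i$ pays its VCG payment, because $u_i^\pi\le m_i$ by
Proposition~\ref{prop:nodal}.

\subsection{Core-stability and optimality}

\begin{theorem}[Optimal incentives in the core]\label{thm:main}
Fix a network, a capacity convention and $\theta\in[0,1]^I$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item Suppose $\theta$ is admissible for a formulation of the WDP under this
convention. Then, for every choice of optimal allocation and optimal dual, the
rule \eqref{eq:rule} is core-selecting and $\theta$-truthful. No bidder pays more
than its nodal payment plus $s$.
\item Under netting, $\theta$ is attainable if and only if the shares of the
bidders entering each simple cycle of $H$ sum to at most $1$.
\item Under directed arcs on a tree, $\theta$ is attainable if and only if it is
admissible for $\Ltree$.
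\end{enumerate}
In cases (ii) and (iii), the polynomial-time rule \eqref{eq:rule} thus achieves
every guarantee that any core-selecting rule achieves, even a randomised or
computationally unbounded one.
\end{theorem}

\begin{proof}
For (i), note first that $u\ge0$. Fix $T\subseteq I$. If $u_i=\theta_im_i$ for
every $i\in T$, then $u(T)\le\Delta(T)$ by Lemma~\ref{lem:exchange}. Otherwise
some $k\in T$ has $u_k=u_k^\pi-s$. Every bidder $j$ satisfies
$u_j\le u_j^\pi+[\theta_jm_j-u_j^\pi]_+$. Therefore
\[
u(T)\le u^\pi(T)-s+\sum_{j\in T\setminus\{k\}}\bigl[\theta_jm_j-u_j^\pi\bigr]_+
\le u^\pi(T)\le\Delta(T),
\]
where the last step is Proposition~\ref{prop:nodal}. This proves
\eqref{eq:core}. Since $u_i\ge\theta_im_i$, Lemma~\ref{lem:floor} gives
$\theta$-truthfulness. The payment bound follows from $u_i\ge u_i^\pi-s$.

In (ii) and (iii), sufficiency follows from (i), and necessity is
Lemma~\ref{lem:realise}.
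\end{proof}

\subsection{Illustrative examples}

\begin{example}[The series network]\label{ex:series}
Take Example~19 of \citet{CC2026}, under netting. On the line $1,2,3$ with unit
capacities and zero costs, bidders $X:1\to3$, $Y:1\to2$ and $Z:2\to3$ each want
one unit at value $2$. Bidder $X$ shares its only inlet with $Y$ and its sink
with $Z$, so it enters no cycle together with either. Bidders $Y$ and $Z$ do
enter a common cycle. The attainable vectors are thus exactly those with
$\theta_Y+\theta_Z\le1$.

Here $m=(0,2,2)$. The nodal payoffs are $(0,2-\lambda_1,2-\lambda_2)$, where the
pipe prices $\lambda_1,\lambda_2\in[0,2]$ satisfy $\lambda_1+\lambda_2\ge2$. For
$\theta=(1,\frac12,\frac12)$ we have $s\ge\lambda_2-1$, so
$u_Y^\pi-s\le3-\lambda_1-\lambda_2\le1$, and likewise for $Z$. Every optimal dual
therefore leads to the same payoffs $(0,1,1)$.
\end{example}

\begin{example}[The deduction $s$ can be necessary]\label{ex:deduction}
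Two nodes are joined by a pipe of capacity zero, under netting. Bidder $A$ wants
two units in one direction and bidder $B$ wants one unit in the other. Unit
values are $2$, source prices are $1$ and transfer costs are zero. Then
$w(I)=m_A=m_B=2$. Since $A$ is partly served, $u^\pi=(0,2)$ and $s=2\theta_A$.

By reporting a small unit value $\varepsilon>0$, bidder $A$ is still served and
pays at most $\varepsilon$ under any core-selecting rule. Every core-selecting
$\theta$-truthful rule must therefore give $u_A\ge2\theta_A$, and so
$u_B\le u_B^\pi-s$. Hence the payment bound in Theorem~\ref{thm:main}(i) cannot be
improved in general.
\end{example}

\section{Consequences for the two capacity conventions}\label{sec:consequences}

\subsection{Netting}

Let $\kappa$ be the largest number of bidders that enter one simple cycle of $H$.
Connectivity gives $\kappa\ge1$. Let $k=|\bigcup_iO_i|$ be the number of inlets.

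\begin{corollary}[Guarantees under netting]\label{cor:netting}
The following hold on every network under netting.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item The largest share attainable for all bidders simultaneously is
$1/\kappa$.
\item A vector $\theta$ is attainable whenever
$\sum_o\max_{i:\,o\in O_i}\theta_i\le1$, where $o$ ranges over the inlets. In
particular, $\kappa\le k$.
\item VCG is in the core on every instance if and only if $\kappa=1$. This
condition can be tested in polynomial time.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is immediate from Theorem~\ref{thm:main}(ii). For (ii), each bidder $i$
entering a cycle continues from $h_i$ to one of its inlets. These inlets are
distinct because the cycle is simple.

If $\kappa=1$, then $\theta=\mathbf 1$ is admissible and \eqref{eq:rule} is VCG.
Conversely, if VCG is always in the core, then it attains $\theta=\mathbf 1$, so
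$\kappa=1$ by (i). Finally, two bidders $i\ne j$ enter a common cycle exactly when
the undirected graph underlying $H$ has vertex-disjoint paths from $h_i$ to $n_j$
and from $h_j$ to $n_i$. The existence of two such paths can be decided in
polynomial time \citep{Seymour1980,Shiloach1980}.
\end{proof}

The bound $\kappa\le k$ is sharp. On the line $0,1,\dots,k$, let bidder $j$ ship
from $j-1$ to $j$. All $k$ bidders enter the cycle that runs from $k$ to $0$
through their nodes $h_j$ and returns along the pipes.

Part (ii) also covers markets that mix open and dedicated sources. Take
$\theta_i=1$ when $O_i=\{Z^\ast\}$, and $\theta_i=0$ otherwise. Under netting, all
source-indifferent bidders then have truthful dominant strategies in a
core-selecting rule, whatever dedicated shippers are present.

\begin{example}[VCG can be stable without source indifference]
On a line with nodes $o_1,\dots,o_k,n_k,\dots,n_1$ in this order, let bidder $i$
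have the dedicated inlet $o_i$ and the sink $n_i$. Then $H$ is a ladder. Its rungs
are the paths $n_i\to h_i\to o_i$ and the pipe $o_kn_k$. Every cycle uses two
rungs, in opposite directions. Hence $\kappa=1$, and under netting VCG is in the
core for all capacities, costs and bids.
\end{example}

\subsection{Directed arcs}

\begin{corollary}[A guarantee without netting]\label{cor:directed}
Consider any network under directed arcs, with a partition into classes that has
$r$ shared arcs. Then the common share $1/(r+1)$ is attained by
\eqref{eq:rule}.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}(i), it suffices to show that at most $r+1$ bidders enter
any exchange $\chi$ of $\Lcl$.

Decompose each circulation $\chi^C$ into conforming flows on simple cycles of
$H_C$. Regard each nonzero coordinate $\ell_e$ of $\chi$ as one further piece.
This writes $\chi$ as a sum of nonzero vectors $y^1,\dots,y^t\in\R^J$ that conform
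to $\chi$ and satisfy all circulation equations. Each piece has $D_i>0$ for at
most one bidder $i$. Indeed, a simple cycle leaves a common sink at most once,
and arrives at a common inlet at most once.

Let $\Lambda:\R^J\to\R^r$ give the residuals of the equations
\eqref{eq:coupling}. Then $\sum_l\Lambda y^l=0$. By Carath\'eodory's theorem, some
convex combination $\chi'$ of at most $r+1$ pieces has $\Lambda\chi'=0$. Thus
$\chi'\in\Lcl$. It is nonzero and conforms to $\chi$, so by minimality it has the
same support as $\chi$. Every bidder entering $\chi$ therefore has $D_i>0$ in one
of these pieces.
\end{proof}

In the restricted model there is a single class, so $r=0$ and the rule is VCG.
With two inlets, the conventions can already be far apart.

\begin{example}[A trunk line fed from both ends]\label{ex:trunk}
Let $r$ be odd. Take the line $0,1,\dots,r+1$ and attach a leaf $t_j$ to each node
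$j=1,\dots,r$ (Figure~\ref{fig:trunk}). Bidder $A_j$ ships from $0$ to $t_j$, and
bidder $B_j$ ships from $r+1$ to $t_j$. A further bidder $A_0$ ships from $0$ to
$1$. With one class for each inlet, the shared arcs are the $r$ arcs $(j,t_j)$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[v/.style={circle,draw,minimum size=7mm,inner sep=0pt}]
\foreach \j in {0,...,4} {\node[v] (n\j) at (2*\j,0) {$\j$};}
\draw (n0)--(n1); \draw (n1)--(n2); \draw (n2)--(n3); \draw (n3)--(n4);
\foreach \j in {1,2,3} {
  \node[v] (t\j) at (2*\j,-1.3) {$t_{\j}$};
  \draw (n\j)--(t\j);
  \node at (2*\j,-2) {$A_{\j},B_{\j}$};}
\node at (2,0.7) {$A_0$};
\node at (0,0.7) {\small inlet of $A$};
\node at (8,0.7) {\small inlet of $B$};
\end{tikzpicture}
\caption{Example~\ref{ex:trunk} for $r=3$. Bidders are shown at their sinks.}
\label{fig:trunk}
\end{figure}

\paragraph{An exchange with $r+1$ entering bidders}
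Write $a_j$ and $b_j$ for the quantities of $A_j$ and $B_j$. Define
$\chi\in\Ltree$ by $a_j=(-1)^j$ and $b_j=-a_j$. The following loads vanish in
$\chi$:
\begin{itemize}[leftmargin=1.4em]
\item the leaf loads $a_j+b_j$, for $j=1,\dots,r$;
\item the rightward loads $a_j+\dots+a_r$, for $j=0,2,\dots,r-1$;
\item the leftward loads $b_1+\dots+b_j$, for $j=2,4,\dots,r-1$.
\end{itemize}
These equations force $b_j=-a_j$ and $a_{j+1}=-a_j$ throughout, so they determine
$\chi$ up to a scalar. Hence $\chi$ is an exchange. It is entered by $A_j$ for
even $j$ and by $B_j$ for odd $j$, which makes $r+1$ bidders.

\paragraph{Comparison}
By Theorem~\ref{thm:main}(iii) and Corollary~\ref{cor:directed}, the best common
share under directed arcs is exactly $1/(r+1)$. Under netting, the share $1/2$ is
attainable for every $r$.
\end{example}

\section{Bidder-optimal core points are hard to find}\label{sec:hard}

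A core point is \emph{bidder-optimal} if no other core point is weakly better for
every bidder and strictly better for one. Every core point satisfies $u\le m$. So
when VCG is in the core, $m$ is the only bidder-optimal payoff vector. In this
section the network is part of the input, and all finite data are rational.

\begin{theorem}[Hardness of core selection]\label{thm:hard}
Fix $\varepsilon\in(0,1)$ and either capacity convention. It is NP-hard to
distinguish the following two cases:
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item the VCG outcome is in the core;
\item every core outcome has a bidder $i$ with $u_i<|I|^{\varepsilon-1}m_i$.
\end{enumerate}
Consequently, deciding whether VCG is in the core is coNP-complete. Unless
$\mathrm P=\mathrm{NP}$, no polynomial-time core-selecting rule is always
bidder-optimal, or even ensures $u\ge|I|^{\varepsilon-1}m$ on all instances of
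type (a).
\end{theorem}

\begin{proof}
We use the theorem of \citet{Zuckerman2007} in its gap form. For each fixed
$\eta\in(0,\frac12)$, it is NP-hard to distinguish $n$-vertex graphs with
independence number $\alpha\le n^\eta$ from those with $\alpha\ge n^{1-\eta}$.
Choose a rational $\eta\in(0,\varepsilon/3]$. Let $\Gamma$ be a graph on
$W=\{1,\dots,n\}$, with $n$ large, and put $\gamma=\lfloor n^\eta\rfloor$. The
bidders are $I=W\cup\{X\}$. All source prices are zero and total caps are
redundant. A \emph{one-way} pipe has capacity zero in the reverse direction.

\paragraph{The trunk}
Take nodes $0,1,\dots,n$. Two one-way pipes lead from $j-1$ to $j$. One has
capacity $1$ and cost $0$. The other, the \emph{bypass}, has infinite capacity and
cost $1$. Bidder $j\in W$ has sink $j$ and the licence $(j-1,1,1)$. Bidder $X$ has
sink $n$ and the licence $(0,1,n-\gamma)$.

Consider the trunk alone. If these licences are accepted at levels $y_j$ and
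$y_X$, the best welfare is
\begin{equation}\label{eq:trunk}
(n-\gamma)y_X+\sum_{j\in W}\bigl(y_j-[y_X+y_j-1]_+\bigr).
\end{equation}
Remove a set $T$ of bidders, and let $t=|T\cap W|$. Maximising over the remaining
$y_j$ gives $(n-\gamma)y_X+(n-t)(1-y_X)$. The trunk welfare therefore falls from
$n$ by
\[
\tau(T)=\begin{cases}t,&X\in T,\\ \min\{t,\gamma\},&X\notin T.\end{cases}
\]

\paragraph{The side markets}
Let $\mathcal R$ consist of the edges of $\Gamma$, viewed as pairs of bidders, and
the set $I$. Give each edge $R$ the weight $M_R=n$, and put $M_I=1/n$. Set
\[
\rho=\sum_{R\in\mathcal R}|R|,\qquad \xi=\frac1{3n},\qquad
\delta=\frac{\xi}{n\rho}.
\]
For each $R\in\mathcal R$ add nodes $o_R$ and $o'_R$, and a one-way pipe from
$o_R$ to $o'_R$ of capacity $(|R|-1)\delta$. Add one-way pipes of infinite
capacity from $o'_R$ to the sinks of the members of $R$. All these pipes have cost
zero. Each member of $R$ receives the licence $(o_R,\delta,M_R/\delta)$.

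On its own, this market has welfare $M_R\min\{|R\setminus T|,|R|-1\}$ after $T$ is
removed. The loss caused by the removal is $M_R[\,|R\cap T|-1]_+$.

\paragraph{The markets are almost independent}
Let $w_0(S)$ be the sum of the separate optima of the trunk and the side markets
for the coalition $S$. We claim that, under both conventions,
\begin{equation}\label{eq:approx}
w_0(S)\le w(S)\le w_0(S)+\xi .
\end{equation}
Superposing the separate optima proves the first inequality. For the second it
suffices to treat netting, which can only reduce loads.

By conservation at $o_R$, at most $(|R|-1)\delta$ units are accepted in market
$R$. So the value accepted there is at most its separate optimum. Next apply
conservation to the node set $\{0,\dots,j-1\}$. Side licences withdraw at most
$\rho\delta$ units from this set, and side pipes can only bring gas into it. The
net flow from $j-1$ to $j$ is thus at least $y_X+y_j-\rho\delta$, and the bypass
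carries at least $[y_X+y_j-1]_+-\rho\delta$. Total transfer costs are therefore at
most $n\rho\delta=\xi$ below those in \eqref{eq:trunk}. This proves
\eqref{eq:approx}.

Let $e(T)$ be the number of edges of $\Gamma$ inside $T$. It follows that
\begin{equation}\label{eq:loss}
\Bigl|\Delta(T)-\Bigl(\tau(T)+n\,e(T)+\frac{[\,|T|-1]_+}{n}\Bigr)\Bigr|\le\xi .
\end{equation}
In particular, $|m_j-1|\le\xi$ for $j\in W$, and $m_X\le\xi$.

\paragraph{Small independence number}
Suppose $\alpha\le n^\eta$, so that $\alpha\le\gamma$. If $T\cap W$ is
independent, then $\tau(T)=t$. Otherwise $n\,e(T)\ge n\ge t$. In either case,
\eqref{eq:loss} gives, for $|T|\ge2$,
\[
\Delta(T)-m(T)\ge\frac{|T|-1}{n}-(|T|+1)\xi=\frac{2|T|-4}{3n}\ge0 .
\]
For $|T|\le1$ we have $\Delta(T)=m(T)$. Thus (a) holds.

\paragraph{Large independence number}
Suppose $\alpha\ge n^{1-\eta}$, and let $T\subseteq W$ be an independent set of
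size $\alpha$. By \eqref{eq:loss},
$\Delta(T)\le\gamma+(n-1)/n+\xi\le\gamma+1$. Every core outcome therefore has some
$j\in T$ with $u_j\le(\gamma+1)/\alpha\le2n^{2\eta-1}$. Since $m_j\ge\frac12$, for
large $n$ we obtain
\[
u_j\le4n^{2\eta-1}m_j<(n+1)^{\varepsilon-1}m_j .
\]
Thus (b) holds. The construction takes polynomial time, so the first claim is
proved.

\paragraph{The consequences}
A set $T$ with $m(T)>\Delta(T)$ certifies that VCG is outside the core, and can be
checked by linear programming. Together with the reduction, this gives
coNP-completeness. A core-selecting rule that ensures
$u\ge|I|^{\varepsilon-1}m$ in case (a) would distinguish (a) from (b), since $m$
is computable in polynomial time. A bidder-optimal rule is such a rule.
\end{proof}

The exponent is essentially the best possible. The vector
$\theta=\mathbf 1/|I|$ is admissible for every formulation, so \eqref{eq:rule}
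always provides $u\ge m/|I|$.

\section{Discussion}\label{sec:discussion}

The Vickrey floor has a cost. Payments cease to be linear in quantity, and the
auctioneer's income need no longer equal the congestion rent. Some bidders may pay
more than under nodal pricing, and Example~\ref{ex:deduction} shows that this
cannot always be avoided. The rule departs from nodal pricing only on instances
where a nodal payoff is below its floor.

The choice of capacity convention affects incentives as well as welfare. Under
netting, $k$ inlets always allow the common share $1/k$. Without netting, two
inlets on a tree can force the best common share arbitrarily close to zero
(Example~\ref{ex:trunk}).

Our optimality statements concern guarantees that hold across all instances on a
network. A particular instance may have core points with larger shares, and
Theorem~\ref{thm:hard} shows that finding them is hard in general. We bound the
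gain from a unilateral misreport and make no claim about equilibria when
$\theta\neq\mathbf 1$. We also give no efficient algorithm for computing $\kappa$
in general. Any upper bound on $\kappa$, such as $k$, is enough to run the rule.

\section{Conclusion and future work}\label{sec:conclusion}

The core guarantee of nodal pricing can be combined with a multiplicative
incentive guarantee, using only the linear programs needed for VCG. Under netting,
and on trees without netting, entering sets describe exactly which guarantees are
possible, and the single formula \eqref{eq:rule} achieves each of them.
Bidder-optimal core selection is NP-hard under both conventions.

\subsection{Future work}

For directed arcs on networks that contain cycles, we have proved a sufficient
condition and shown that it is sharp in the worst case, but we do not have an
exact description for each network. The proof of Lemma~\ref{lem:realise} does not
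extend directly, because common arc costs cannot always keep different bidders on
prescribed routes. It also remains open whether bidder-optimal core points can be
found in polynomial time under netting when the number of inlets is fixed and at
least two.

\end{document}
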